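# On the Largest Relative Gradient Error That Preserves Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a smooth strongly convex function with condition number $\kappa$ when gradients are known only up to a relative error $\alpha$. The best previous methods keep the accelerated complexity $\mathcal O(\sqrt\kappa\ln\frac1\varepsilon)$ for $\alpha\lesssim\kappa^{-1/4}$, and the known lower bound excludes it for $\alpha\gg1/\ln\kappa$. We prove that the optimal number of rounds of oracle calls is $\kappa^{1/2+\Theta(\sqrt\alpha)}\ln\frac1\varepsilon$, up to absolute constant factors. Hence the accelerated number of rounds is attainable if and only if $\alpha=\mathcal O(1/\ln^2\kappa)$. The lower bound holds for all randomized algorithms. With one call per round, we show that a randomized fixed-step method needs only $\mathcal O(\kappa^{1/2+\mathcal O(\alpha^{1/3})}\ln\frac1\varepsilon)$ calls, which is optimal for $\alpha\lesssim1/\ln^3\kappa$.

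## 1 Introduction

Rounding, quantization and inexact inner solvers perturb a gradient by an amount proportional to its length. Gradient descent tolerates such perturbations, whereas momentum methods can amplify them. It is therefore natural to ask how much precision acceleration requires.

**Optimization with inexact gradients.** We consider the problem

$$\min_{x\in\mathbb R^d}f(x),\tag{1}$$

where $f$ is $L$-smooth and $\mu$-strongly convex, and we write $\kappa=L/\mu$. In the model of Polyak [1], a method observes only vectors $\widetilde\nabla f(x)$ such that

$$\|\widetilde\nabla f(x)-\nabla f(x)\|\leqslant\alpha\|\nabla f(x)\|.\tag{2}$$

We count both oracle *calls* and *rounds*. A round is a finite batch of calls whose query points depend only on earlier rounds.

**Related works.** Accelerated methods under (2) were analyzed in [2, 3, 4]. Our starting point is the theorem of Vasin et al. [5]: for $\alpha\leqslant1/3$, their method RE-AGM needs $\mathcal O((\sqrt\kappa+\alpha\kappa)\ln\frac1\varepsilon)$ calls. The term $\alpha\kappa$ was later reduced to $\alpha^2\kappa$ by Vasin, Tyurin and Gasnikov [6] and by Tyurin et al. [7].

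In the other direction, Vasin and Gasnikov [8] used quadratic functions to show that linear-span methods need the exponent $\frac{\pi}{2(\pi-\arcsin\alpha)}=\frac12+\Theta(\alpha)$. They left open the gap between the noise levels $\kappa^{-1/4}$ and $1/\ln\kappa$.

**Contributions.** We improve both sides of this gap and close it for rounds. In the table the factor $\ln\frac1\varepsilon$ is omitted. Throughout, $c$ and $C$ denote positive absolute constants.

| Result | Complexity | Accelerated rate |
|---|---|---|
| [5] | $\mathcal O(\sqrt\kappa+\alpha\kappa)$ calls | kept for $\alpha\lesssim\kappa^{-1/2}$ |
| [6, 7] | $\mathcal O(\sqrt\kappa+\alpha^2\kappa)$ calls | kept for $\alpha\lesssim\kappa^{-1/4}$ |
| **Theorem 1** | $\mathcal O(\kappa^{1/2+C\alpha^{1/3}})$ calls | kept for $\alpha\lesssim\ln^{-3}\kappa$ |
| **Theorem 2** | $\mathcal O(\kappa^{1/2+C\sqrt\alpha})$ rounds | kept for $\alpha\lesssim\ln^{-2}\kappa$ |
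| [8], span methods | $\Omega(\kappa^{1/2+c\alpha})$ calls | lost for $\alpha\gg\ln^{-1}\kappa$ |
| **Theorem 3**, all methods | $\Omega(\kappa^{1/2+c\sqrt\alpha})$ rounds | lost for $\alpha\gg\ln^{-2}\kappa$ |

The proofs build on several known ideas. Drori and Taylor [9] derive fixed-step methods from methods with exact subspace search. We make a similar passage, using minimax duality in the spirit of Yao [10]. Acceleration through inexact proximal subproblems is classical [11]. Sampling expensive corrections only rarely is the principle of multilevel Monte Carlo [12], applied to proximal points in [13]. The lower bound starts from the chain functions of [14], smoothed as in [15] and randomly embedded as in [16, 17].

**Paper organization.** Section 2 presents the upper bounds and Section 3 the lower bound. The proofs are in Appendices A and B.

## 2 Minimization problems

**Assumption 1.** For some $0<\mu\leqslant L$ and all $x,y$,
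$$\tfrac\mu2\|y-x\|^2\leqslant f(y)-f(x)-\langle\nabla f(x),y-x\rangle\leqslant\tfrac L2\|y-x\|^2.$$

**Assumption 2 (Relative noise).** The oracle is a map $\widetilde\nabla f:\mathbb R^d\to\mathbb R^d$ that satisfies (2) at every point.

The map may be biased and discontinuous. It is fixed before the method makes its random choices, and it supplies no function values. We write $f^*=\min f$ and $\Delta_0=f(x^0)-f^*$.

A *fixed-step scheme* with $M$ calls is an array of numbers $h_{ki}$. Starting from $y^0$, it computes
$$y^k=y^0-\frac1L\sum_{i<k}h_{ki}\widetilde\nabla f(y^i),\qquad k=1,\dots,M,$$
and returns $y^M$. It takes $T$ rounds if the indices $0,\dots,M-1$ split into $T$ consecutive groups such that $h_{ki}=0$ whenever $i$ and $k$ lie in the same group.

> **Algorithm 1** (Restarted random fixed-step method).
>
> **Input:** $x^0$, $L$, $K$, and a distribution $\mathcal P$ on finitely many schemes.
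>
> **For** $k=0,\dots,K-1$: draw a scheme from $\mathcal P$ independently, run it from $x^k$, and call its output $x^{k+1}$.
>
> **Output:** $x^K$.

**Theorem 1.** *Let $0<\alpha\leqslant1/2$. There is a distribution $\mathcal P$, depending only on $\kappa$ and $\alpha$, whose schemes make at most $C\kappa^{1/2+C\alpha^{1/3}}$ calls and for which, under Assumptions 1 and 2 and in every dimension, Algorithm 1 satisfies*
$$\mathbb E f(x^K)-f^*\leqslant2^{-K}\Delta_0.\tag{3}$$

**Theorem 2.** *In the same setting, (3) also holds for a distribution whose schemes take at most $C\kappa^{1/2+C\sqrt\alpha}$ rounds and make at most $C\kappa^2$ calls.*

Both theorems are proved in Appendix A. We first treat a method that knows the instance and may optimize over the span of the oracle answers. It averages gradients along a binary tree. Averaging shortens the gradients, but not necessarily their unobserved parts. So at each node the average is replaced by a nearby true gradient, which is then observed recursively with relative accuracy close to $\alpha$. Theorem 2 performs all these corrections in parallel, while Theorem 1 performs a random sample of them. Duality then removes the knowledge of the instance.

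**Remark 1.** For $\alpha=\frac13\kappa^{-1/2+\tau}$, the bound of [5] is $\mathcal O(\kappa^{1/2+\tau}\ln\frac1\varepsilon)$ calls. Theorem 1 gives $\mathcal O(\sqrt\kappa\ln\frac1\varepsilon)$ for every fixed $\tau<1/2$. For a small constant $\alpha$, the bounds of [5, 6, 7] are linear in $\kappa$, whereas the exponent in Theorem 1 is close to $1/2$.

**Remark 2.** The number of rounds in Theorem 2 is also attained deterministically, with larger finite batches. Run all schemes in the support of $\mathcal P$ side by side and average their outputs with the weights $\mathcal P$. Convexity gives (3).

**Remark 3.** These are oracle complexity results. The distribution $\mathcal P$ comes from a separation argument rather than a formula, and a scheme may store all its gradients. The constants are large, so the improvements concern $\alpha$ below an absolute constant.

## 3 Lower bounds

The next result shows that the order $\sqrt\alpha$ in Theorem 2 cannot be improved, even without a linear-span restriction.

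**Theorem 3.** *Let $\kappa\geqslant32$, $0<\alpha<1$, and let $N,q$ be positive integers. If $d$ is large enough, then for every randomized algorithm that uses $N$ rounds of at most $q$ calls there are $f$ and $\widetilde\nabla f$ satisfying Assumptions 1 and 2, with $\Delta_0>0$, such that its output $\widehat x$ obeys*
$$\mathbb E f(\widehat x)-f^*\geqslant\frac{\Delta_0}{256}\exp\left(-\frac{CN}{\kappa^{1/2+c\sqrt\alpha}}\right).$$

The proof, given in Appendix B, uses a non-quadratic function. Theorems 2 and 3 together give the following characterization.

**Corollary 4.** *Let $\kappa\geqslant32$, $0<\alpha\leqslant1/2$ and $0<\varepsilon\leqslant2^{-9}$. Let $\mathcal R$ be the least number of rounds, with batch size independent of $d$, that guarantees $\mathbb Ef(\widehat x)-f^*\leqslant\varepsilon\Delta_0$ in every dimension. Then*
$$c\,\kappa^{1/2+c\sqrt\alpha}\ln\tfrac1\varepsilon\;\leqslant\;\mathcal R\;\leqslant\;C\,\kappa^{1/2+C\sqrt\alpha}\ln\tfrac1\varepsilon .$$
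*In particular, $\mathcal R=\mathcal O(\sqrt\kappa\ln\frac1\varepsilon)$ if and only if $\alpha=\mathcal O(\ln^{-2}\kappa)$.*

For one call per round, our results place the threshold between $\ln^{-3}\kappa$ and $\ln^{-2}\kappa$. We do not determine its exact order.

## Appendix A. Missing proofs for Section 2

We normalize $L=1$ and $\mu=1/\kappa$, and take the origin as the starting point.

### A.1 Reduction to a known instance

We describe schemes by formal expressions. Let $\mathcal X_0=\{0\}$, let $\mathcal X_{k+1}$ be the real vector space with a basis of symbols $[\xi]$, $\xi\in\mathcal X_k$, and let $\mathcal X=\bigcup_k\mathcal X_k$. The symbol $[\xi]$ stands for the oracle answer at $\xi$. A *record* is a finite set $R$ of symbols such that $[\xi]\in R$ implies $\xi\in\operatorname{span}R$. A record together with an element of its span defines a fixed-step scheme with $|R|$ calls.

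An *instance* consists of a real Hilbert space $\mathcal H$, a function $F$ on $\mathcal H$ satisfying Assumption 1, and a linear map $\operatorname{ev}:\mathcal X\to\mathcal H$ with
$$\|\operatorname{ev}[\xi]-\nabla F(\operatorname{ev}\xi)\|\leqslant\alpha\|\nabla F(\operatorname{ev}\xi)\|\quad\text{for all }\xi .$$
It is *normalized* if $F(0)=1$ and $\min F=0$. Every pair $(f,\widetilde\nabla f)$ with $\Delta_0>0$ gives a normalized instance after translation and scaling, and schemes commute with these operations.

**Lemma A.1.** *Let $\mathcal S\subset\mathcal X$. Suppose that every normalized instance has some $\xi\in\mathcal S$ with $F(\operatorname{ev}\xi)<1/2$. Then there is a finitely supported distribution on $\mathcal S$ such that $\mathbb EF(\operatorname{ev}\xi)\leqslant1/2$ for all normalized instances.*

*Proof.* We first find a finite $S\subset\mathcal S$ such that $\min_{\xi\in S}F(\operatorname{ev}\xi)\leqslant1/2$ on all normalized instances. If there is none, choose a counterexample $(\mathcal H_S,F_S,\operatorname{ev}_S)$ for each finite $S$. Take an ultrafilter on the finite subsets of $\mathcal S$ that contains $\{S:\xi\in S\}$ for every $\xi\in\mathcal S$. On the Hilbert ultraproduct of the spaces $\mathcal H_S$, put
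$$F((x_S))=\lim F_S(x_S),\qquad\operatorname{ev}\xi=(\operatorname{ev}_S\xi).$$

We have $\|\nabla F_S(x)\|\leqslant\sqrt2+\|x\|$. Hence $F$ is well defined, and $(\operatorname{ev}_S\xi)$ is bounded for $\xi\in\mathcal X_k$, by induction on $k$. The minimizers of the $F_S$ have norm at most $\sqrt{2\kappa}$. All defining inequalities pass to the limit, with $\nabla F((x_S))=(\nabla F_S(x_S))$. We obtain a normalized instance with $F(\operatorname{ev}\xi)\geqslant1/2$ for all $\xi\in\mathcal S$, a contradiction.

For this finite $S$, the vectors $(F(\operatorname{ev}\xi))_{\xi\in S}$ of normalized instances form a convex set. Indeed, two instances can be mixed by taking
$$F(x,y)=\theta F_1\big(x/\sqrt\theta\big)+(1-\theta)F_2\big(y/\sqrt{1-\theta}\big),\qquad\operatorname{ev}=\big(\sqrt\theta\operatorname{ev}_1,\sqrt{1-\theta}\operatorname{ev}_2\big).$$
This convex set does not meet $(1/2,\infty)^S$. A separating functional has nonnegative coefficients, and normalizing it gives the distribution. ∎

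From now on an instance is fixed. A *space* is a set $\operatorname{ev}(\operatorname{span}R)$, always carried together with its record $R$. An *extension* enlarges the record, and its number of calls is the number of new symbols. One round may add any finite set of symbols $[\xi]$ with $\xi\in\operatorname{span}R$.

Sums of spaces correspond to unions of records. Thus numbers of calls are subadditive under sums, and a sum of spaces reachable in $t$ rounds is reachable in $t$ rounds.

### A.2 The potential

Let $F^c$ be the convex conjugate of $F$, and let $P_W$ be the orthogonal projection onto $W$. Put $\beta=\alpha/\sqrt{1-\alpha^2}$ and $\omega=1+\beta^2\leqslant2$. For a space $W$ and $g\in\mathcal H$, define
$$B_W(g)=F^c(g)+\min_{x\in W}\{F(x)-\langle g,x\rangle\}\geqslant0,\qquad Q_W(g)=\|g\|^2-\omega\|P_Wg\|^2,$$
$$E_W^\lambda(g)=\tfrac2\lambda B_W(g)+Q_W(g).$$
None of these quantities increases when $W$ grows. If $W$ contains an oracle answer at $x$, then $Q_W(\nabla F(x))\leqslant0$. Moreover,
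$$B_W(g+v)-B_W(g)=F^c(g+v)-F^c(g)\qquad\text{for }v\perp W.\tag{4}$$

We call $g$ *$\lambda$-proximal over $V$* if it minimizes $F^c+\frac\lambda2\|\cdot\|^2$ on $g+V^\perp$.

**Lemma A.2.** *Let $g$ be $\lambda$-proximal over $V$, let $V\subset U\subset W$, and let $v\perp U$. Put $u=P_Wv$ and $r=v-u$. Then*
$$\|r\|^2+E_W^\lambda(g)\leqslant Q_W(g+v)+\tfrac2\lambda B_U(g+v)+\beta^2\|u\|^2+2\omega\langle g,u\rangle .$$

*Proof.* Expanding the squares gives
$$Q_W(g+v)=Q_W(g)+2\langle g,v\rangle-2\omega\langle g,u\rangle+\|r\|^2-\beta^2\|u\|^2 .$$
The optimality condition for $g$ and (4) give
$$\lambda\langle g,v\rangle\geqslant F^c(g)-F^c(g+v)=B_U(g)-B_U(g+v).$$
It remains to use $B_U(g)\geqslant B_W(g)$. ∎

Let $A=2^{18}$ and $C_0=20A$, and let $C_1$ be a large absolute constant. We treat the sequential and parallel cases together, with $T(\lambda)=C_0\lambda^p$.

- **Case (S).** Here $\gamma=C_1\beta^{1/3}$ and $p=\frac{1+\gamma}{2-2\gamma}$. An extension is *$\lambda$-admissible* if it uses at most $T(\lambda)$ calls.
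- **Case (P).** Here $\gamma=C_1\beta^{1/2}$ and $p=\frac1{2-2\gamma}$. An extension is *$\lambda$-admissible* if it uses at most $T(\lambda)$ rounds and $C_0\lambda^2$ calls.

Once $C_1$ is fixed, we assume that $\beta$ is below a small absolute constant. In particular, $\gamma\leqslant1/4$ and $\beta^{-2p}\leqslant2/\beta$.

**Proposition A.3.** *Let $\lambda\geqslant1$ and $X\geqslant0$. If $g$ is $\lambda$-proximal over $V$ and $E^\lambda_V(g)\leqslant X$, then $V$ has a $\lambda$-admissible extension $W$ with $E^\lambda_W(g)\leqslant X/16$.*

### A.3 Proof of Proposition A.3

We may assume that $X>0$ and, by induction, that the proposition holds for all parameters in $[1,\lambda/4]$. Below, "admissible" means a $\lambda$-admissible extension of $V$.

Suppose, for a contradiction, that $E_W^\lambda(g)>X/16$ for every admissible $W$. Since
$$E_V^\lambda(g)-E_W^\lambda(g)=\tfrac2\lambda\big(B_V(g)-B_W(g)\big)+\omega\|(P_W-P_V)g\|^2,$$
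every admissible $W$ satisfies
$$B_V(g)-B_W(g)\leqslant\lambda X/2,\qquad\|(P_W-P_V)g\|^2\leqslant X.\tag{5}$$

**Step 1: parameters.** Let $N=2^n$ be the least power of two with $N^{2-2\gamma}\geqslant A\lambda$. Then $N^{2-2\gamma}\leqslant4A\lambda$, so $T(\lambda)\geqslant5N^{1+\gamma}$ in case (S) and $T(\lambda)\geqslant5N$ in case (P). Let $J\geqslant0$ be the least integer with $2^J\geqslant\beta^2N$. Put
$$\rho_j^2=\frac{\lambda X}N2^{-j(1-2\gamma)},\qquad X_j=\beta^2\rho_j^2,\qquad\lambda_j=\beta^{-2}2^{j(2-2\gamma)} .$$
These numbers satisfy
$$\lambda_jX_j=2^j\lambda X/N,\qquad X_{j-1}\leqslant2X_j,\qquad X_J\leqslant\rho_n^2\leqslant X/A.\tag{6}$$
For $1\leqslant j\leqslant J$ we have $2^j\leqslant2\beta^2N$, and therefore
$$1\leqslant\lambda_j\leqslant4A\lambda\beta^{-2}(2^j/N)^{2-2\gamma}\leqslant16A\beta\lambda\leqslant\lambda/4.\tag{7}$$

**Step 2: the tree.** A *node* of level $j\leqslant J$ is a dyadic interval $I=[s,s+2^j)\subset[0,N)$. Nodes are processed in the order of their right endpoints, shorter nodes first.

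We maintain a growing *current space*, initially $V$, whose updates are specified in Step 3. Let $V_I^\circ$ be the current space when $I$ is processed. For a leaf $[t,t+1)$ we denote this space by $V_t$, and we put $b_t=B_{V_t}(g)$.

For each processed node $I=[s,s+2^j)$ we construct a vector $v_I\perp V_s$, spaces $W_I'\supset W_I\supset V_I^\circ$, and a number $Z_I\geqslant0$. With the notation
$$u_I=P_{W_I}v_I,\qquad r_I=v_I-u_I,\qquad e_I=B_{V_s}(g+v_I),$$
they will satisfy
$$Q_{W_I}(g+v_I)+2e_I/\lambda_j\leqslant Z_I,\qquad Q_{W_I'}(g+v_I)\leqslant Z_I/16.\tag{8}$$

*Leaves.* For $I=[t,t+1)$, let $x_t$ minimize $F-\langle g,\cdot\rangle$ on $V_t$, and put $v_I=\nabla F(x_t)-g$. Obtain $W_I=W_I'$ from $V_t$ by a call at $x_t$. Then $e_I=0$, and (8) holds with $Z_I=0$. Smoothness, applied at $x_t-u_I\in W_I$, gives
$$\|u_I\|^2\leqslant2\big(b_t-B_{W_I}(g)\big).\tag{9}$$

*Other nodes.* Index the two children by $1$ and $2$, and let $s'=s+2^{j-1}$. Put
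$$W_I=V_I^\circ+W_1'+W_2',\qquad\bar v=\tfrac12(v_1+v_2).$$
Let $g+v_I$ minimize $F^c+\frac{\lambda_j}2\|\cdot\|^2$ on $g+\bar v+W_I^\perp$. Then $v_I\perp V_s$. Define
$$Z_I=\frac{Z_1+Z_2}{32}+\beta^2\frac{\|v_1\|^2+\|v_2\|^2}2+\frac{e_1+e_2+b_s-b_{s'}}{\lambda_j}.\tag{10}$$

The vectors $v_I$ and $\bar v$ have the same projection onto $W_I$. Hence minimality and (4) give
$$Q_{W_I}(g+v_I)+\tfrac2{\lambda_j}e_I\leqslant Q_{W_I}(g+\bar v)+\tfrac2{\lambda_j}B_{V_s}(g+\bar v).$$
Convexity of $F^c$ and (4) give $2B_{V_s}(g+\bar v)\leqslant e_1+e_2+b_s-b_{s'}$. Since $Q_{W_I}$ is a quadratic form bounded below by $-\beta^2\|\cdot\|^2$,
$$Q_{W_I}(g+\bar v)\leqslant\tfrac12Q_{W_I}(g+v_1)+\tfrac12Q_{W_I}(g+v_2)+\tfrac{\beta^2}4\|v_1-v_2\|^2 .$$
Together with (8) for the children, this proves the first inequality in (8).

Next, $B_{W_I}(g+v_I)\leqslant e_I$, so $E^{\lambda_j}_{W_I}(g+v_I)\leqslant Z_I$. The vector $g+v_I$ is $\lambda_j$-proximal over $W_I$. By (7) and the induction hypothesis, $W_I$ has a $\lambda_j$-admissible extension $W_I'$ that satisfies the second inequality in (8). We choose it by a fixed rule.

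Finally,
$$u_I=\tfrac12(u_1+u_2)+q_I,\qquad q_I:=\tfrac12P_{W_I}(r_1+r_2).\tag{11}$$
For leaves we put $q_I=u_I$. In all cases $q_I\in W_I$ and $q_I\perp V_s$.

**Step 3: updates and costs.**

*Case (S).* The space $W_I$ extends $V_I^\circ$ by at most one call if $I$ is a leaf. At level $j\geqslant1$, the number of calls is at most
$$c_j=\sum_{1\leqslant i<j}2^{j-i}T(\lambda_i)\leqslant\frac{4C_0}{\beta\gamma}2^{j(1+\gamma)}\leqslant N^{1+\gamma}.$$
Here we used $T(\lambda_i)\leqslant2C_0\beta^{-1}2^{i(1+\gamma)}$ and $2^j\leqslant2\beta^2N$.

After a leaf $I$, the current space becomes $W_I$. After any other node, we draw an independent Bernoulli variable $\chi_I$ with mean
$$\tau=\beta\gamma^2/(8C_0),$$
and the current space becomes $W_I$ if $\chi_I=1$. We stop as soon as the current space uses more than $4N^{1+\gamma}$ calls beyond $V$. Consequently, all current spaces and all $W_I$ are admissible.

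The expected number of calls in the last current space is at most
$$N+\tau\sum_{j=1}^J2^{-j}Nc_j\leqslant2N^{1+\gamma}.$$
By Markov's inequality, all nodes are processed with probability at least $1/2$.

*Case (P).* All nodes are processed. Put $d_j=\sum_{1\leqslant i<j}\lfloor T(\lambda_i)\rfloor\leqslant2C_02^j/\beta$. The current space changes only after leaves. After $[t,t+1)$, it becomes the sum of $W_{[t,t+1)}$ and all $W_I$ with $I=[s,s+2^j)$ and $s+2^j+d_j\leqslant t$.

By induction, $V_t$ is reachable in $t$ rounds, $W_I$ in $s+2^j+d_j$ rounds, and $W_I'$ in $s+2^j+d_{j+1}$ rounds. The sum of all $W_I$ therefore needs at most $N+d_J\leqslant2N$ rounds. By (7), its number of calls is at most
$$N+\sum_{j=1}^J2^{-j}NC_0\lambda_j^2\leqslant4A\lambda+32A^2C_0\lambda^2\beta^{-4}(2\beta^2)^{3-4\gamma}\leqslant C_0\lambda^2 .$$
So this sum is admissible.

**Step 4: averaging.** For a quantity $y_I$ attached to nodes, write
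$$[y]_j=\frac{2^j}N\,\mathbb E\sum_{I\text{ processed, of level }j}y_I .$$

**Lemma A.4.** *Let $j\leqslant J$, and suppose that $[\|r\|^2]_i\leqslant64X_i$ for all $i<j$. Then*
$$[\|u\|^2]_j\leqslant4\rho_j^2,\qquad[\langle g,u\rangle]_j\leqslant2\sqrt X\rho_n .$$

*Proof.* Introduce the Hilbert norm $|v|^2=\|v\|^2+\langle g,v\rangle^2/X$. By (5),
$$|v|^2\leqslant2\|v\|^2\quad\text{if $v\perp V$ and $v$ lies in an admissible space}.\tag{12}$$
Take $l\in\{j,n\}$. Let $G\subset[0,N)$ be an independent, uniformly random dyadic interval of length $2^l$. Let $Y=2^{j-l}\sum u_I$, where the sum is over the processed nodes $I\subset G$ of level $j$. It suffices to show that $(\mathbb E|Y|^2)^{1/2}\leqslant2\rho_l$. The choice $l=j$ then gives the first claim, and $l=n$ gives the second.

Iterating (11), we get $Y=\sum w_Iq_I$, with $w_I=2^{i-l}$ at level $i$. This sum runs over an initial segment, in processing order, of the processed nodes in $G$ of level at most $j$.

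Let $\zeta_i^2=2^{i-l}[\|q\|^2]_i$. This is the expected sum of $w_I^2\|q_I\|^2$ over all processed nodes of level $i$ in $G$. Inequalities (9) and (5) give $[\|q\|^2]_0\leqslant\lambda X/N$, so $\zeta_0\leqslant\rho_l$. For $1\leqslant i\leqslant j$ we have $[\|q\|^2]_i\leqslant[\|r\|^2]_{i-1}\leqslant128X_i$, so $\zeta_i\leqslant12\beta\rho_l2^{-\gamma(l-i)}$. Hence
$$\sum_{i=1}^j\zeta_i\leqslant\frac{24\beta\rho_l}\gamma,\qquad\Sigma:=\sum_{i=1}^j\zeta_i^2\leqslant\frac{144\beta^2\rho_l^2}\gamma .$$
In both cases the vectors $q_I$ of the leaves are mutually orthogonal.

*Case (P).* Let $k=\lceil2C_0/\beta\rceil+2\leqslant3C_0/\beta$. If two nodes of one level are at least $k$ places apart, the space $W_I$ of the earlier one is in the current space when the later interval begins. Their vectors $q_I$ are therefore orthogonal. Splitting each level into $k$ residue classes and using (12), we obtain
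$$(\mathbb E|Y|^2)^{1/2}\leqslant\sqrt2\Big(\zeta_0+\sqrt k\sum_{i\geqslant1}\zeta_i\Big)\leqslant\Big(\sqrt2+\frac{24\sqrt{6C_0\beta}}\gamma\Big)\rho_l .$$

*Case (S).* For a non-leaf node, split $q_I=q_I'+q_I''$ with $q_I'=P_{V_I^\circ}q_I$. Within each level, the vectors $q_I'$ are orthogonal and lie in the last current space. Together with the leaves, they contribute at most $\sqrt2\sum_{i\geqslant0}\zeta_i$ to $(\mathbb E|Y|^2)^{1/2}$. For the remaining terms, write
$$w_Iq_I''=\frac{\chi_I}\tau w_Iq_I''+\Big(1-\frac{\chi_I}\tau\Big)w_Iq_I''.$$

The first terms are mutually orthogonal *across all levels*, because $q_I''\perp V_I^\circ$ and $q_I''$ enters the current space when $\chi_I=1$. By (12), they contribute at most $\sqrt{2\Sigma/\tau}$.

The second terms are martingale differences, because $q_I''$ is determined before $\chi_I$ is drawn. We apply (12) to each term and use Doob's $L^2$ maximal inequality for the random initial segment. These terms contribute at most $2\sqrt{2\Sigma/\tau}$. Altogether,
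$$(\mathbb E|Y|^2)^{1/2}\leqslant\Big(\sqrt2+\frac{24\sqrt2\,\beta}\gamma+144\sqrt{\frac{C_0\beta}{\gamma^3}}\Big)\rho_l .$$

In each case, the factor multiplying $\rho_l$ is at most $2$ when $C_1$ is large enough. ∎

**Step 5: the contradiction.** We show by induction on $j\leqslant J$ that
$$[Z]_j\leqslant60X_j,\qquad[\|r\|^2]_j+\frac{3[e]_j}{2\lambda_j}+\frac X{64}\leqslant64X_j.\tag{13}$$

The first inequality is trivial for $j=0$. Let $j\geqslant1$. The induction hypothesis, Lemma A.4 and (6) give
$$[\|v\|^2]_{j-1}\leqslant(4+64\beta^2)\rho_{j-1}^2,\qquad[e]_{j-1}\leqslant\tfrac{64}3\lambda_jX_j .$$
Telescoping and (5) give $[b_s-b_{s'}]_j\leqslant\lambda_jX_j/2$. Substituting in (10), we get
$$[Z]_j\leqslant\Big(\tfrac{15}2+8+128\beta^2+\tfrac{128}3+\tfrac12\Big)X_j\leqslant60X_j .$$

For the second inequality, apply Lemma A.2 with $U=V_s$ and $W=W_I$, and then (8). Using $\lambda_j\leqslant\lambda/4$ for $j\geqslant1$, and $e_I=0$ for $j=0$, we obtain
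$$\|r_I\|^2+\frac{3e_I}{2\lambda_j}+E_{W_I}^\lambda(g)\leqslant Z_I+\beta^2\|u_I\|^2+2\omega\langle g,u_I\rangle .$$
By our standing supposition and Step 3, $[E^\lambda_W(g)]_j\geqslant X/32$. By Lemma A.4 and (6), the average of the right side is at most
$$64X_j+8\sqrt X\rho_n\leqslant64X_j+X/64.$$
This proves (13).

At $j=J$, inequalities (13) and (6) give $X/64\leqslant64X/A=X/4096$, which is false. Proposition A.3 follows. ∎

### A.4 Proofs of Theorems 1 and 2

Let $\alpha$ be small enough for Proposition A.3, and consider a normalized instance. Put $\lambda=8\kappa$, let $z$ minimize $F+\frac1{2\lambda}\|\cdot\|^2$, and let $g=\nabla F(z)=-z/\lambda$. Then $g$ is $\lambda$-proximal over $\{0\}$, and
$$0\leqslant B_{\{0\}}(g)=1-F(z)-\lambda\|g\|^2 .$$
Thus $\lambda\|g\|^2\leqslant1$ and $E^\lambda_{\{0\}}(g)\leqslant2/\lambda$. Proposition A.3 gives a $\lambda$-admissible $W$ with $E_W^\lambda(g)\leqslant1/(8\lambda)$. Since $Q_W(g)\geqslant-\beta^2\|g\|^2$, it follows that $2B_W(g)\leqslant1/8+\beta^2$.

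Let $x$ minimize $F-\langle g,\cdot\rangle$ on $W$. Then
$$B_W(g)=F(x)-F(z)-\langle g,x-z\rangle\geqslant\tfrac\mu2\|x-z\|^2 .$$
Using $F(z)\leqslant\|g\|^2/(2\mu)$ and Young's inequality, we conclude that
$$F(x)\leqslant\|g\|^2/\mu+2B_W(g)\leqslant\tfrac14+\beta^2<\tfrac12 .$$

Apply Lemma A.1 to the expressions in the spans of all $8\kappa$-admissible records. This set does not depend on the instance. We obtain a distribution under which one step of Algorithm 1 halves the expected residual, and (3) follows by iteration. Since $p\leqslant1/2+2\gamma$, cases (S) and (P) give the costs stated in Theorems 1 and 2.

For the remaining $\alpha\leqslant1/2$, a gradient step of size $2/(9L)$ decreases $f$ by at least $\|\nabla f\|^2/(18L)$. So $\mathcal O(\kappa)$ steps halve the residual, and it suffices to enlarge $C$. ∎

## Appendix B. Missing proofs for Section 3

### B.1 Gates

Put $\bar\alpha=\alpha/16$. Coordinates will carry positive integer *labels*. Let $\mathcal Z_t$ be the span of the coordinates with labels at most $t$, and let $P_t$ be the projection onto it.

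For $H\geqslant1$, a *$(D,H)$-gate* is a finite convex function $\phi$ of finitely many coordinates, with labels in $\{1,\dots,D\}$, that has the following properties.

- **(G1)** There is $z^\circ$ with $\|z^\circ\|\leqslant1$ such that every subgradient $g$ satisfies $\langle g,z^\circ\rangle\leqslant-1$ and $\|g\|^2\leqslant H$. In particular, $\|g\|\geqslant1$.
- **(G2)** $\phi(0)\leqslant0$, and $\phi\geqslant-H$ on $\mathcal Z_{D-1}$.
- **(G3)** If $0\leqslant t<D$, $\theta\in[0,1]$, $g\in\partial\phi(z)$ and $z+\theta g\in\mathcal Z_t$, then
$$\|g-P_{t+1}g\|^2\leqslant\bar\alpha^2(\|g\|^2-1).\tag{14}$$

For example, $\phi(z)=z$ on $\mathbb R$ is a $(1,1)$-gate. A gate will delay an algorithm by $D$ rounds at a condition number of order $H$, so we seek gates with $D\gg\sqrt H$.

A *copy* of $\phi$ with gain $w>0$ and capacity $b>0$ is the function $y(z)=\sigma\phi(wz/\sigma)$, where $\sigma=w^2b$. Its subgradients are $wg'$ with $g'\in\partial\phi(wz/\sigma)$.

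**Lemma B.1.** *Suppose that $z+\theta\nu wg'\in\mathcal Z_t$, where $0\leqslant t<D$, $\theta\in[0,1]$ and $0\leqslant\nu\leqslant b$. Then $g'$ satisfies (14), and $y(z)\geqslant-2\sigma H$. If $t=0$, then also $y(z)\leqslant0$.*

*Proof.* Put $z'=wz/\sigma$ and $\theta'=\theta\nu/b\leqslant1$. Then $z'+\theta'g'\in\mathcal Z_t$, so (G3) applies. Since $\phi$ is $\sqrt H$-Lipschitz, (G2) gives $\phi(z')\geqslant-2H$. If $t=0$, then $z'=-\theta'g'$, and $\phi(z')\leqslant\phi(0)+\langle g',z'\rangle\leqslant0$. ∎

**Lemma B.2.** *There is an integer $N_0$, with $4\leqslant N_0\leqslant2^{C/\sqrt\alpha}$, with the following property. If a $(D,H)$-gate exists, then so do*

1. *an $(N_0D,\,N_0^2H/4)$-gate;*
2. *an $(ND,\,180N^2H)$-gate, for every integer $N\geqslant1$.*

*Proof.* **Parameters.** Let $\eta=1/(4\cdot27^2)$ and $\gamma=c_0\sqrt{\bar\alpha}$. Let $\delta$ be the power of two in $[576\gamma^2/\eta,\,1152\gamma^2/\eta)$. For a sufficiently small absolute constant $c_0$,
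$$\delta\leqslant\gamma\leqslant\tfrac1{27},\qquad\gamma\log_2^2(1/\delta)\leqslant1,\qquad18\gamma\sqrt\delta/\eta\leqslant\bar\alpha/\sqrt2.\tag{15}$$
Put $n_k=2^k$ and $m_k=n_k/\delta$. For claim 1, take $J=\lceil26/\gamma\rceil$ and $N=N_0=m_J$. For claim 2, take $J=0$.

Let $S=\gamma J$, so that $S\in[26,27]$ or $S=0$, respectively. Both claims follow once we construct an $(ND,\,180N^2H/(1+S)^2)$-gate.

**Construction.** At each *position* $s=1,\dots,2N$, place the following objects on disjoint coordinates:

- a scalar coordinate $X_s$;
- a copy $y_{*,s}$ with gain $1$ and capacity $1$;
- a copy $y_{0,s}$ with gain $1$ and capacity $1/27$, so that $\sigma_0=1/27$;
- for $1\leqslant j\leqslant\log_2(1/\delta)$, a copy $y_{j,s}$ with gain $j$ and capacity $\gamma$, so that $\sigma_j=j^2\gamma\leqslant1$.

For $s\leqslant N$, shift the labels of the copies by $(s-1)D$ and give $X_s$ the label $sD$. All coordinates at positions $s>N$ receive the label $ND$.

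Let $1\leqslant k\leqslant J$ and $0\leqslant r<m_k$. Put $j(k,r)=0$ if $r\leqslant n_k$. Otherwise, let $j(k,r)$ be the integer $j$ with $2^{-j}m_k<r\leqslant2^{1-j}m_k$. Define
$$\tau_k(r)=3H\sum_{0\leqslant r'<r}\sigma_{j(k,r')}\quad(0\leqslant r\leqslant m_k),\qquad\Gamma_k=24\gamma m_kH .$$
Since $\sum_jj^22^{-j}=6$ and $n_k\leqslant\gamma m_k$, we have $\tau_k(m_k)\leqslant\Gamma_k$.

For $1\leqslant i\leqslant N$, the pair $(k,i)$ has *active options* $0\leqslant r<m_k$ and one *idle option* $r=m_k$. Their values are
$$A_{k,i,r}=\frac1{m_k}\sum_{s=i}^{i+r-1}X_s+\frac{m_k-r}{m_k}\,y_{j(k,r),\,i+r}-\tau_k(r),\qquad A_{k,i,m_k}=\frac1{m_k}\sum_{s=i}^{i+m_k-1}X_s-2\Gamma_k .$$
Let $K_k(x)=(1+x^2/n_k^2)^{-1}$, and define
$$\Phi=\max_{a,p}\Bigg\{\sum_{i=1}^Na_i(y_{*,i}-7Hi)+\gamma\sum_{k=1}^J\bigg(\sum_{i,r}p_{k,i,r}A_{k,i,r}-\frac{3\Gamma_k}{2\eta}\sum_{i,i'}\ell_{k,i}\ell_{k,i'}K_k(i-i')\bigg)\Bigg\}.\tag{16}$$
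Here $a$ is a probability vector, $p\geqslant0$, $\sum_rp_{k,i,r}=a_i$, and $\ell_{k,i}=\sum_{r<m_k}p_{k,i,r}$.

The *weight* $\nu$ of a copy or a scalar is its total coefficient in (16). We impose one further constraint in the maximum: every $y_{0,s}$ has weight at most $1/27$. Using only idle options is always feasible.

The weights are nonnegative and sum to $1+S$. Each scalar has weight at most $\gamma\sum_k1/m_k\leqslant\gamma$. Each copy has weight at most its capacity. For $j\geqslant1$, this holds because for given $i,s$ at most one $k$ has $j(k,s-i)=j$.

The kernel $K_k$ is positive definite, being the characteristic function of a Laplace distribution. So (16) maximizes a concave function over a polytope, and $\Phi$ is a nondecreasing convex function of the copies and scalars. We use the subdifferential rules for maxima and monotone compositions [18, Section VI.4]. They show that every subgradient of $\Phi$ has blocks $\nu wg'$, where the weights come from a single maximizer $(a,p)$. For scalars we set $w=g'=1$. Write $\mathcal N=\sum\nu^2w^2$, and note that $\mathcal N\geqslant\|a\|^2$.

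**Size bounds.** Let $\bar z$ equal $z^\circ/w$ on each copy and $-1$ on each scalar. Then $\|\bar z\|^2\leqslant2N(3+\pi^2/6)\leqslant10N$. Every subgradient $g$ of $\Phi$ satisfies
$$\langle g,\bar z\rangle\leqslant-(1+S),\qquad\mathcal N\geqslant\frac{(1+S)^2}{10N},\qquad\|g\|^2\leqslant H\mathcal N\leqslant H(1+S).\tag{17}$$
The second bound is the Cauchy–Schwarz inequality, and the third uses $\nu w^2\leqslant1$.

Clearly $\Phi(0)\leqslant0$. Taking $a_N=1$ and only idle options gives
$$\Phi\geqslant-H-7HN-2\gamma\sum_k\Gamma_k\geqslant-9HN\quad\text{on }\mathcal Z_{ND-1}.\tag{18}$$

**The unobserved part of a subgradient.** Suppose that $g\in\partial\Phi(z)$, $\theta\in[0,1]$ and $z+\theta g\in\mathcal Z_t$, where $(s_0-1)D\leqslant t<s_0D$ and $s_0\leqslant N$. Let $(a,p)$ be the corresponding maximizer. Lemma B.1 and the weight bounds give
$$y\geqslant-2\sigma H\text{ at position }s_0,\qquad y\leqslant0\text{ at later positions},\qquad-\gamma\leqslant X_s\leqslant0\text{ for }s\geqslant s_0.\tag{19}$$

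Subtract from each value $y_{0,s}$ the nonnegative Lagrange multiplier of its weight constraint, and use these adjusted values in $A_{k,i,r}$. Define
$$\Pi_k(i)=\frac{3\Gamma_k}\eta\sum_{i'}\ell_{k,i'}K_k(i-i'),\qquad M_k(i)=\max\Big\{\max_{r<m_k}A_{k,i,r}-\Pi_k(i),\ A_{k,i,m_k}\Big\}.$$
By the optimality conditions, every option with $p_{k,i,r}>0$ attains the maximum in $M_k(i)$. Also, every $i$ with $a_i>0$ maximizes
$$\Lambda(i)=y_{*,i}-7Hi+\gamma\sum_kM_k(i).$$

*(a) The adjusted values still satisfy (19).* Only the lower bound on $y_{0,s_0}$ needs proof. Suppose that its adjusted value is negative. If a pair $(k,i)$ uses this copy, comparison with its idle option gives $\Pi_k(i)\leqslant2\Gamma_k+\gamma\leqslant3\Gamma_k$.

Every pair $(k,i')$ that can use this copy has $|i-i'|\leqslant n_k$, and so $K_k(i-i')\geqslant1/2$. The corresponding $\ell_{k,i'}$ therefore sum to at most $2\eta$. Summing over $k$, the weight of the copy is at most $2S\eta<1/27$. Hence the multiplier vanishes and (19) applies.

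*(b) We have $a_i=0$ for $i>s_0$.* For every real $x\neq0$,
$$\sum_kn_k|K_k'(x)|\leqslant2\sum_k\min\{|x|/n_k,\ n_k/|x|\}\leqslant8 .$$
Since $\ell_{k,i'}\leqslant a_{i'}$, integrating this bound gives
$$\gamma\sum_k|\Pi_k(i)-\Pi_k(s_0)|\leqslant\frac{576\gamma^2H}{\eta\delta}(i-s_0)\leqslant H(i-s_0).$$
By (19), for $i>s_0$,
$$M_k(i)\leqslant\max\{-\Pi_k(i),-2\Gamma_k\},\qquad M_k(s_0)\geqslant\max\{-\Pi_k(s_0),-2\Gamma_k\}-\tfrac{2H}{27}-\gamma .$$
As $S(2H/27+\gamma)\leqslant3H$, we obtain $\Lambda(i)-\Lambda(s_0)\leqslant5H-6H(i-s_0)<0$.

*(c) No copy after position $s_0$ has positive weight.* By (b), only pairs with $i\leqslant s_0<i+m_k$ matter. Put $r_0=s_0-i$ and $\sigma=\sigma_{j(k,r_0)}$. For $r_0<r<m_k$, the terms $X_s$ with $s<s_0$ cancel, and (19) gives
$$A_{k,i,r}-A_{k,i,r_0}\leqslant2\sigma H-3\sigma H<0 .$$
So these options are not used.

*(d) The weights of the scalars $X_s$, $s\geqslant s_0$, are small.* By (b) and (c), they come only from idle options with $i\leqslant s_0<i+m_k$. In the notation of (c),
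$$A_{k,i,m_k}-A_{k,i,r_0}\leqslant2\sigma H+\tau_k(r_0)-2\Gamma_k\leqslant-\Gamma_k .$$
Such an option is therefore used only if $\Pi_k(i)\geqslant\Gamma_k$. Since $\sum_{x\in\mathbb Z}K_k(x)^2\leqslant3n_k$, this forces $\eta/3\leqslant\sqrt{3n_k}\,\|a\|$.

The idle options with a given $k$ contribute a vector of norm at most $\gamma/\sqrt{m_k}$. Hence the weights in question have Euclidean norm at most
$$\sum_{k:\ n_k\geqslant\eta^2/(27\|a\|^2)}\gamma\sqrt{\frac\delta{n_k}}\;\leqslant\;\frac{18\gamma\sqrt\delta}\eta\|a\|\;\leqslant\;\frac{\bar\alpha}{\sqrt2}\|a\|,$$
where the last step is (15).

Now apply (14) to the copies at position $s_0$. Together with (c), (d) and $\|g'\|\geqslant1$, this yields
$$\|g-P_{t+1}g\|^2\leqslant\bar\alpha^2(\|g\|^2-\mathcal N)+\tfrac12\bar\alpha^2\|a\|^2\leqslant\bar\alpha^2\big(\|g\|^2-\tfrac12\mathcal N\big).\tag{20}$$

**Rescaling.** Put $\varrho^2=20N/(1+S)^2$ and consider the function $z\mapsto\varrho^2\Phi(z/\varrho)$, with $H'=180N^2H/(1+S)^2$. Property (G1) follows from (17), using the vector $\bar z/(\varrho(1+S))$ and the inequality $1+S\leqslant9N$. Property (G2) follows from (18). Property (G3) follows from (20), because $\varrho^2\mathcal N/2\geqslant1$. ∎

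**Lemma B.3.** *For $\kappa\geqslant32$, there is a $(D,H)$-gate with $H\leqslant\kappa/32$ and $D\geqslant c\kappa^{1/2+c\sqrt\alpha}$.*

*Proof.* Starting from the $(1,1)$-gate, apply claim 1 of Lemma B.2 $m$ times, where $m$ is maximal with $(N_0^2/4)^m\leqslant\kappa/32$. The resulting gate has $D=2^m\sqrt H$, and $2^{m+1}\geqslant(\kappa/32)^{1/(2\log_2N_0)}$. If $180H\leqslant\kappa/32$, also apply claim 2 with the largest $N$ such that $180N^2H\leqslant\kappa/32$. In either case, the final gate has $D\geqslant c2^m\sqrt\kappa$. ∎

### B.2 A chain of gates

We scale the problem so that $\mu=1/(\kappa-1)$ and $L=1+\mu$. Fix the gate of Lemma B.3 and an integer $M\geqslant1$.

For $l=1,\dots,M$, let $y_l(z_l)$ be a copy with gain $1$ and capacity $\sigma_l=8^{-l}$, with labels shifted by $(l-1)D$. Let $v_l$ be a scalar coordinate with label $lD$. With the constant $v_0=2\kappa\sigma_1$, define
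$$\Psi=\sum_{l=1}^M\sigma_l\max\big\{0,\ v_{l-1}+y_l-9\sigma_lH,\ v_{l-1}-v_l-12\sigma_lH\big\},$$
$$\psi(x)=\min_{x'}\big\{\Psi(x')+\tfrac12\|x-x'\|^2\big\},\qquad f_0(x)=\psi(x)+\tfrac\mu2\|x\|^2 .$$
The function $f_0$ satisfies Assumption 1. Let $x^*$ be its minimizer.

**Lemma B.4.** *We have $f_0(0)-f_0(x^*)\leqslant4\sigma_1^2/\mu$. Moreover, for $t<MD$ and $x\in\mathcal Z_t$,*
$$\|x-x^*\|\geqslant\frac{\sigma_M}{4\mu},\qquad\|(I-P_{t+1})\nabla\psi(x)\|\leqslant\frac\alpha2\|\nabla f_0(x)\| .$$

*Proof.* The first claim follows from $f_0\geqslant0$, $\Psi(0)\leqslant2\kappa\sigma_1^2$ and $\kappa\leqslant2/\mu$.

For any $x$, the vector $g=\nabla\psi(x)$ belongs to $\partial\Psi(x-g)$. Its blocks are
$$g_{z_l}=a_lg_l',\qquad g_{v_l}=a_{l+1}+b_{l+1}-b_l .$$
Here $a_l,b_l\geqslant0$ are the weights of the second and third entries of the $l$th maximum, $a_l+b_l\leqslant\sigma_l$, and $a_{M+1}=b_{M+1}=0$. Below, $v_l$ and $y_l$ are evaluated at $x-g$.

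*The minimizer.* For $x=x^*$ we have $g=-\mu x^*$ and $x-g=-\kappa g$. Consequently,
$$y_l\leqslant-\kappa a_l\|g_l'\|^2,\qquad\kappa(b_l-\sigma_l/8)\leqslant v_l\leqslant\kappa\sigma_l .$$
Assume that $v_{l-1}\geqslant2\kappa\sigma_l$, which holds for $l=1$. Then the third entry is positive, so $a_l+b_l=\sigma_l$. Furthermore,
$$\kappa a_l\|g_l'\|^2\leqslant v_l+3\sigma_lH.\tag{21}$$
For $a_l>0$, this follows by comparing the second and third entries. For $a_l=0$, it follows from $v_l>0$.

Adding (21) to the lower bound on $v_l$ gives $2v_l\geqslant\frac78\kappa\sigma_l-3\sigma_lH$. Hence $v_l\geqslant\kappa\sigma_l/4=2\kappa\sigma_{l+1}$, and the induction continues. Inequality (21) also gives $a_l^2\|g_l'\|^2\leqslant2\sigma_l^2$. Thus, for all $l$,
$$\mu x^*_{v_l}\geqslant\sigma_l/4,\qquad\mu\|x^*_{z_l}\|\leqslant\sqrt2\,\sigma_l.\tag{22}$$

*A point of $\mathcal Z_t$.* Let $(l-1)D\leqslant t<lD$. Since $x_{v_l}=0$, (22) gives
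$$\|\nabla f_0(x)\|\geqslant\mu\|x-x^*\|\geqslant\sigma_l/4 .$$
For $j\geqslant l$ we have $v_j=-g_{v_j}\in[-\sigma_j,\sigma_j]$. For $j>l$, Lemma B.1 gives $y_j\leqslant0$. So the second and third entries of the $j$th maximum are negative, and $a_j=b_j=0$.

It follows that $v_l=b_l\geqslant0$. Since $y_l\geqslant-2\sigma_lH$, the second entry of the $l$th maximum exceeds the third, and $b_l=0$. Hence only the block $z_l$ contributes to $(I-P_{t+1})g$. By Lemma B.1, its contribution has norm at most $\bar\alpha\|g_{z_l}\|$. Finally,
$$\|g_{z_l}\|\leqslant\|\nabla f_0(x)\|+\mu\|x-x^*\|+\mu\|x^*_{z_l}\|\leqslant8\|\nabla f_0(x)\|.\qquad∎$$

### B.3 Proof of Theorem 3

Let $x^0=0$ and $M=\lfloor N/D\rfloor+1$, and let $d_0$ be the dimension of $f_0$. For a $d\times d_0$ matrix $U$ with orthonormal columns $u_i$, put
$$f_U(x)=\psi(U^\top x)+\tfrac\mu2\|x\|^2 .$$
This function satisfies Assumption 1. Its minimizer is $Ux^*$, and $0<\Delta_0\leqslant4\sigma_1^2/\mu$.

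**The oracle.** For a small $\epsilon>0$, let $t(x)$ be the largest label of a column with $|\langle u_i,x\rangle|>\epsilon\|x\|$, or $0$ if there is none. If $t(x)=MD$, the oracle returns the exact gradient. Otherwise, with $t=t(x)$ and $x'=x-U(I-P_t)U^\top x$, it returns
$$\widetilde\nabla f_U(x)=UP_{t+1}\nabla\psi(U^\top x')+\mu x.\tag{23}$$

In the latter case, $\|x-x'\|\leqslant\epsilon\sqrt{d_0}\|x\|$, and Lemma B.4 gives $\|x'-Ux^*\|\geqslant\sigma_M/(4\mu)$. In particular, $\|x'\|/\|x'-Ux^*\|$ is bounded independently of $x$, $U$ and $d$. We can therefore fix $\epsilon$, independently of $d$, so that
$$\|x-x'\|\leqslant\frac{\alpha\mu}8\|x'-Ux^*\|\leqslant\frac\alpha8\|\nabla f_U(x')\|.\tag{24}$$
By Lemma B.4 and (24), the error of (23) is at most $\frac58\alpha\|\nabla f_U(x')\|$. Since $L\leqslant2$, we also have $\|\nabla f_U(x)\|\geqslant\frac34\|\nabla f_U(x')\|$. Thus Assumption 2 holds.

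Inequality (24) further shows that every $x$ with $t(x)<MD$ satisfies
$$f_U(x)-f_U^*\geqslant\frac\mu2\Big(\frac78\cdot\frac{\sigma_M}{4\mu}\Big)^2\geqslant\frac{\Delta_0}{200}\,64^{-N/D}.\tag{25}$$

**One label per round.** Draw $U$ uniformly at random and fix the random seed of the algorithm. Treat the output as a query in round $N+1$.

Consider an auxiliary run in which round $k$ is answered by (23), with $t(x)$ computed only from the columns with labels below $k$. These answers depend only on the columns with labels at most $k$. Hence the queries of round $k$ depend only on the columns with labels below $k$.

Conditionally on those columns, each remaining column is uniform on the unit sphere of a subspace of dimension at least $d-d_0$. For such a column and such a query, the spherical cap bound gives
$$\mathbb P\big(|\langle u_i,x\rangle|>\epsilon\|x\|\big)\leqslant2e^{-(d-d_0)\epsilon^2/2}.$$
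There are at most $(qN+1)d_0$ pairs to consider. For large $d$, with probability at least $9/10$ none of these events occurs. In that case the auxiliary and true runs coincide, and $t(\widehat x)\leqslant N<MD$.

Averaging (25) over the seed and $U$, we find a fixed $U$ with
$$\mathbb Ef_U(\widehat x)-f_U^*\geqslant\frac{\Delta_0}{256}\,64^{-N/D}.$$
Lemma B.3 completes the proof. ∎
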